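\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\fresh}[1]{\mathbf{fresh}\;#1\,.\,}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\dbl}{\mathsf{dbl}}
\newcommand{\emit}{\mathsf{emit}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\race}{\mathsf{race}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\pow}{\mathsf{pow}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\mk}{\textsc{miniKanren}}

\title{Computational Power of Answer Order in Function-Free Relational Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computational Power of Answer Order}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the order in which the interleaving search of \mk{} returns the answers of
function-free programs, under the operational semantics of Rozplokhas, Vyatkin and Boulytchev.
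For a query whose answers are $0$ and $1$, each returned infinitely often, record for every $n$
which of them is the first to be returned $n$ times. We prove that the resulting sequences are
exactly those whose $n$-th bit is computable in time bounded by a tower of exponentials of height
$O(n)$. We also prove that determining the first answer of a function-free program is
\textsc{Tower}-complete, and that it is undecidable whether swapping two disjuncts changes its
answer stream. The lower bounds use non-terminating programs with two constants and relations
without arguments. All three results also hold for the scheduler which interleaves only at
relation calls.
\end{abstract}

\section{Introduction}

A \mk{} query returns its answers one at a time, as a stream. Which answers appear is a matter of
logic: Rozplokhas, Vyatkin and Boulytchev~\cite{RVB} described \emph{interleaving
search}~\cite{KSFS} by a deterministic transition system and proved it sound and complete for the
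denotational semantics. The order of the answers is left to the scheduler. This order decides what
a user who asks for one answer, or for ten, actually sees, and it is known to be hard to predict by
hand~\cite{PH}.

How much computation can the order contain? To isolate the contribution of the scheduler we remove
function symbols, with which the logic itself can simulate any machine. What remains is essentially
\textsc{Datalog}: there are finitely many distinct answers, and they can be listed in exponential
time~\cite{DEGV}. Different branches of the search cannot exchange data, and the scheduler merely
alternates between them. Streams defined by alternation, prefixing and recursion are automatic
sequences and have decidable equality~\cite{Zip}, so one might expect the answer order to be
equally tame.

In this paper we show that the scheduler is a model of computation in its own right, and we measure
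its power on function-free programs. First, when two answers both occur infinitely often, the
sequence telling which of them reaches its $n$-th occurrence first can be any sequence computable
in time bounded by a tower of height $O(n)$, and no other. For instance, there is a function-free
query whose first, third, fifth, \dots{} answers are the binary digits of $\pi$. Second, determining
the first answer is \textsc{Tower}-complete, so no algorithm does it in elementary time, whether or
not it runs the search. Under SLD search, which differs in two transition rules, exponential time
suffices. Finally, equality of answer streams is undecidable, even for programs which differ only
in the order of two disjuncts. The source of this power is a timing channel: an answer which is
later rejected still takes a step to reject, and so delays the answers behind it.

\section{The Language}
\label{sec:language}

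In this section we recall the language and semantics of~\cite{RVB} and define the fragments we use.
Goals are given by the grammar
\[
g ::= t_1\equiv t_2 \;\mid\; g\wedge g \;\mid\; g\vee g \;\mid\; \fresh{x}g \;\mid\; R(t_1,\dots,t_k).
\]
A \emph{specification} is a finite list of definitions $R=\lambda x_1\dots x_k\,.\,g$, with all free
variables of $g$ among the parameters, together with a top-level goal. The top-level goal will have
a single free variable $q$.

\begin{definition}
A specification is \emph{function-free} if each of its terms is a variable or a constant. Its
\emph{size} is its number of symbols, and its \emph{width} is the largest number of free variables
of a subgoal. A function-free specification is \emph{one-bit} if it has width $1$, its only
constants are $0$ and $1$, and its relations have no arguments. It is \emph{linear} if in every
conjunction one of the two conjuncts is a unification.
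\end{definition}

A goal runs in an \emph{environment} $e$, which consists of a substitution and a counter of allocated
variables. Each transition is labeled either by $\circ$ or by an environment, called an
\emph{answer}. The \emph{trace} $\tr(g,e)$ is the finite or infinite word of these labels; its
positions are numbered from $1$.

\begin{figure}[t]
\[
\begin{array}{rcl}
\tr(t_1\equiv t_2,e)&=&\text{$e$ extended by the most general unifier, or $\circ$ if none exists}\\
\tr(g_1\vee g_2,e)&=&\circ\,\bigl(\tr(g_1,e)\parallel\tr(g_2,e)\bigr)\\
\tr(g_1\wedge g_2,e)&=&\circ\,\bigl(\tr(g_1,e)\gg g_2\bigr)\\
\tr(\fresh{x}g,e)&=&\circ\;\tr(g[\alpha/x],e'),\quad\text{$e'$ is $e$ with a new variable $\alpha$ allocated}\\
\tr(R(\bar t),e)&=&\circ\;\tr(g[\bar t/\bar x],e),\quad R=\lambda\bar x\,.\,g\\[2mm]
\varepsilon\parallel v&=&v\\
(l\,u)\parallel v&=&l\,(v\parallel u)\quad\text{for any label $l$}\\[2mm]
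\varepsilon\gg g&=&\varepsilon\\
(\circ\,u)\gg g&=&\circ\,(u\gg g)\\
(e\,u)\gg g&=&\circ\,\bigl(\tr(g,e)\parallel(u\gg g)\bigr)
\end{array}
\]
\caption{Traces of interleaving search}
\label{fig:traces}
\end{figure}

Figure~\ref{fig:traces} restates the transition rules of~\cite{RVB} as equations which determine
the traces. The operation $\parallel$ expresses the four \textsc{Sum} rules, and $\gg$ expresses the
four \textsc{Prod} rules. A transition adds at most one branch to the state and, without function
symbols, creates at most one binding. Hence the first $t$ labels for a function-free specification
are computable in time polynomial in $t$ and its size.

The top-level goal starts with the empty substitution. The \emph{value} of an answer is the constant
to which it binds $q$, or a special symbol if there is none. The \emph{answer stream} of a
specification lists the values of the answers in its trace, in order and with repetitions. The
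labels $\circ$ are not visible in it.

We write $\top$ for the goal $0\equiv0$, and $\Omega$ for the relation defined by $\Omega=\Omega$,
whose trace is $\circ^\omega$. As an example, consider the linear one-bit specification
\[
C=\top\vee C;\qquad R=\top\vee(R\vee\Omega);\qquad (q\equiv1\wedge R)\vee(q\equiv0\wedge C).
\]
A call of $C$ answers at positions $3,6,9,\dots$, and a call of $R$ at $3,9,21,45,\dots$ The answer
stream is $1\,0^2\,1\,0^4\,1\,0^8\dots$

\section{Proof Trees}
\label{sec:trees}

In this section we bound the part of a trace which has to be inspected to find a given number of
answers. A crude estimate is enough. Put $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$.

A \emph{proof tree} is a finite tree labeled by subgoals of the specification. A unification is a
leaf, of height $0$. A conjunction has its two conjuncts as children. A disjunction has one child,
its left or its right disjunct, and this choice is part of the tree. A $\mathbf{fresh}$ construct or
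a call has the corresponding body as its only child. Passing the parameters and taking a new
variable for each $\mathbf{fresh}$ node turns the leaves into a system of equations. The tree is
\emph{successful} if this system is unifiable; for the top-level goal, its \emph{value} is read from
the most general unifier.

\begin{lemma}
\label{lem:trees}
There is a value-preserving bijection between the successful proof trees of the top-level goal and
the positions of answers in its trace. A tree of height $h$ corresponds to a position at most
$\tow(2h)$.
\end{lemma}

\begin{proof}
We generalize to an instance of any subgoal in any environment $e$, and to the trees whose equations
are unifiable under $e$. The word $u\parallel v$ contains each letter of $u$ and $v$ exactly once,
and moves position $t$ to a position between $t$ and $2t$. An answer of $u\gg g$ corresponds to a
pair: an answer $e'$ at a position $t$ of $u$, and an answer at a position $t'$ of $\tr(g,e')$. Its
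position $x$ is at least $\max(t,t')$. If $t=1$ then $x\le2t'$, and each letter of $u$ before $e'$
at most doubles $x+1$. Thus $x+1\le2^t(t'+1)$.

Induction on the position now assigns a tree to each answer, and induction on the height gives the
inverse assignment. If the children of the root give positions at most $y$, the root gives a position
at most $\max(2y+1,\,2^y(y+1))\le2^{2^y}$.\qed
\end{proof}

In a function-free specification, a \emph{pattern} for a subgoal is an equivalence relation on its
free variables and the constants which keeps distinct constants apart. For size $N$ and width $w$
there are at most $H=N^{w+1}$ pairs of a subgoal and a pattern; we call these pairs \emph{types}.

\begin{lemma}[Horizon]
\label{lem:horizon}
If the answer stream of a function-free specification has at least $n$ entries from a set $V$ of
values, then the first $n$ of them are produced within $\tow(2nH)$ steps.
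\end{lemma}

\begin{proof}
Function-free equations are unifiable iff the equivalence they generate keeps distinct constants
apart. Give each node of a successful tree the type formed by its subgoal and the pattern which the
equations below it induce on the free variables of that subgoal. A subtree interacts with the rest
of the tree only through these variables. So replacing it by another subtree of the same type
preserves success and the value.

Take $n$ smallest successful trees with values in $V$. If one of them had height at least $nH$, some
type would occur $n+1$ times on one branch. Replacing the subtree at the topmost occurrence by each
of the $n$ lower ones would give $n$ distinct smaller trees with the same value, a contradiction.
Lemma~\ref{lem:trees} now gives the bound.\qed
\end{proof}

\section{Signals}
\label{sec:signals}

In this section we develop an exact arithmetic on the positions of answers. All goals constructed
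from now on belong to one-bit specifications.

A \emph{signal} is a goal without free variables whose trace is infinite. It neither reads nor binds
previously allocated variables, so we may identify its trace with a word over $\{\circ,\bullet\}$,
where $\bullet$ stands for an answer. We write $P[i]$ for the position of the $i$-th answer of a
signal $P$, and $\#P(t)$ for the number of its answers at positions strictly less than $t$. We use
the following abbreviations, where $y$ does not occur free in $g$:
\[
\begin{array}{c}
\wait(g)=\fresh{y}g,\qquad \dbl(P)=P\vee\Omega,\\[1mm]
\emit(P)=\top\vee P,\qquad \pad(P)=P\wedge\top,\\[1mm]
\race_z(P,X)=(z\equiv1\wedge P)\vee(z\equiv0\wedge X),\\[1mm]
\rd(P,X)=\fresh{z}\bigl(\race_z(P,X)\wedge z\equiv1\bigr).
\end{array}
\]
Superscripts denote iteration. The important construct is the last one. Logically, $\rd(P,X)$ is
just $P$, because all answers of $X$ are rejected. Operationally, each answer of $P$ is delayed by
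the number of answers of $X$ which came before it.

\begin{lemma}[Arithmetic of signals]
\label{lem:arith}
For signals $P$ and $X$, the following goals have infinite traces, with answers exactly at the
stated positions.
\begin{enumerate}
\item $\wait(P)$, and a call of a relation with body $P$: at $P[i]+1$.
\item $P\vee X$: at $2P[i]$ and $2X[j]+1$. In particular, $\dbl(P)[i]=2P[i]$.
\item $\emit(P)$: at $2$ and $P[i]+2$.
\item $\pad(P)$: at $P[i]+i+1$.
\item $\race_z(P,X)$ with $z$ unbound: at $2P[i]+4$ with $z=1$, and at $2X[j]+5$ with $z=0$.
\item $\rd(P,X)$: at $2P[i]+i+\#X(P[i])+6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1--3 are immediate from Fig.~\ref{fig:traces}. If $g$ is a unification, then
$(e\,u)\gg g=\circ\,l\,(u\gg g)$, where $l$ is the single label of $\tr(g,e)$. So each answer of $u$
gains one extra step in front of it, which gives item~4. The trace of $z\equiv1\wedge P$ is that of
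$P$ preceded by $\circ\,\circ$, and likewise for $X$; interleaving them gives item~5. In that trace
the $j$-th answer of $X$ precedes the $i$-th answer of $P$ iff $X[j]<P[i]$. The latter is therefore
answer number $i+\#X(P[i])$, and the final unification of $\rd$ delays it by this many steps. The
$\mathbf{fresh}$ and the conjunction add two more, which gives item~6.\qed
\end{proof}

Each of these constructs, and $\pow$ below, acts on the words of its operands, and the first $t$
letters of the result depend only on the first $t$ letters of the operands. A call adds a letter in
front. By induction on $t$, a system of recursive definitions built from them has exactly one
solution in words. To find the traces it therefore suffices to \emph{exhibit} infinite words which
satisfy the equations.

As a first use of this principle, let $d_1,d_2,\dots$ be an ultimately periodic sequence with all
$d_i\ge3$. The definitions $R_i=\wait^{d_i-3}(\emit(R_{i+1}))$ fold into a finite system, and $R_1$
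answers at positions $d_1,\ d_1+d_2,\dots$ We call such signals \emph{clocks}, and write $C_d$ for
the clock with positions $d,2d,3d,\dots$

Everything so far is linear. One non-linear construct will be needed.

\begin{lemma}[Exponentiation]
\label{lem:pow}
There is a construct $\pow$ such that, for every signal $P$, the goal $\pow(P)$ is a signal with
$\pow(P)[i]=13\cdot2^{P[i]+i}$.
\end{lemma}

The idea is to let each answer of a clock start a diverging right conjunct, which halves the speed
of everything after it. The difficulty is exactness, since each answer of $P$ also delays the later
ones. We choose the constants so that this delay amounts to exactly one more halving. The
calculation is in Appendix~\ref{app:pow}.

\section{Simulation of Machines}
\label{sec:machines}

We now store an infinite table of bits in one signal. Its $j$-th answer will come slightly early or
slightly late, according to the $j$-th bit. The construct $\rd$ transfers such a bit, negated, to an
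answer of a clock, and a recursive definition uses this to fill in later entries from earlier ones.

\begin{definition}
A \emph{contraction} is a partial map $F$ on positive integers given by $s\ge1$ rules of the form
\[
un+v\;\mapsto\;u'n+v'\qquad(n\ge0),
\]
with positive integer coefficients satisfying $u\ge5su'$ and $v\ge5sv'$, and with pairwise disjoint
progressions on the left. Its \emph{table} $\beta$ is defined by $\beta(j)=1-\beta(F(j))$ if $F(j)$
is defined, and $\beta(j)=0$ otherwise.
\end{definition}

Since $F(j)<j$, the table is well defined: $\beta(j)$ is the parity of the number of steps which $F$
makes from $j$.

\begin{lemma}[Storage]
\label{lem:storage}
From a contraction one can construct a number $B=13\cdot2^d$ and a linear signal $M$ such that
\begin{equation}
\label{eq:store}
\#M(Bj+1)=j-\beta(j)\qquad\text{for all }j\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $D=2^d$ satisfy $s<D\le2s$, and put $B=13D$. Call $13j-1+\beta(j)$ the \emph{slot} of $j$. For
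the $\ell$-th rule let $J_\ell=\{un+v\mid n\ge2\}$, and let $J_0$ consist of the remaining positive
integers. The body of $M$ is a complete binary tree of disjunctions with $D$ leaves. These are goals
$Y_0,\dots,Y_s$, defined below, and copies of $\Omega$. We intend $Y_\ell$ to answer exactly at the
slots of the elements of $J_\ell$.

Suppose first that the leaves behave as intended. By items 1 and 2 of Lemma~\ref{lem:arith}, position
$t$ of a leaf becomes a position of $M$ in $[Dt+1,\,Dt+D]$. This is less than $Bj+1$ iff $t<13j$. The
slots below $13j$ are those of $1,\dots,j-1$, and also that of $j$ when $\beta(j)=0$.
Hence~\eqref{eq:store} holds.

Now we define leaves which behave as intended whenever $M$ satisfies~\eqref{eq:store}. The set $J_0$
is ultimately periodic, and it is infinite because the progressions have total density at most
$1/5$. On $J_0$ the table vanishes except at $2s$ points at most, where it can be computed. So $Y_0$
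can be a clock.

For the $\ell$-th rule write $j=un+v$ and $j'=u'n+v'$. Let $C$ be the clock with positions $Bj'+1$ for
$n\ge2$, so that $n$ corresponds to its answer number $i=n-1$. By~\eqref{eq:store} and
$\beta(j)=1-\beta(j')$,
\begin{align*}
\rd(C,M)[i]&=2(Bj'+1)+(n-1)+(j'-\beta(j'))+6\\
&=(2B+1)j'+n+6+\beta(j).
\end{align*}
Each application of $\pad$ adds $i+1=n$. Put $Y_\ell=\wait^\mu(\pad^\lambda(\rd(C,M)))$, where
\[
\lambda=13u-(2B+1)u'-1,\qquad \mu=13v-(2B+1)v'-7.
\]
Both numbers are positive, because $2B+1\le52s+1$, $13u\ge65su'$ and $13v\ge65sv'$. Then
$Y_\ell[i]=13j-1+\beta(j)$, as intended.

Thus the intended words solve the recursive definition, and so they are its traces.\qed
\end{proof}

Tables of contractions can record runs of counter machines~\cite{Minsky}. Such a machine has finitely
many states and counters. In one step it either increments a counter, or tests a counter and
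decrements it if it is nonzero. We call a function $\varphi$ from positive integers to $\{0,1\}$
\emph{fast} if some counter machine, started with $T$ in its first counter and zero in the others,
computes $\varphi(T)$ within $\gamma T$ steps, for an integer constant $\gamma$. The next two lemmas
are effective in the machine and $\gamma$.

\begin{lemma}
\label{lem:machine}
For every fast $\varphi$ there are a contraction and powers of two $Q$ and $k$ such that, with
$K=2^k$, we have $\beta(QK^T)=\varphi(T)$ for all $T\ge1$.
\end{lemma}

The proof encodes counters as exponents of primes. To make every step contracting, it adds a supply
of ``fuel'', a large factor of which is divided out at each step. The details are in
Appendix~\ref{app:machine}.

It remains to turn a delay of one step into something visible in the answer stream. We write
$\overline b$ for $1-b$.

\begin{lemma}[Readout]
\label{lem:readout}
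For every fast $\varphi$ there are numbers $A=13\cdot2^a$ and $K=2^k$, with $k$ a power of two, and
linear signals $M,M_0$ with the following property. If a signal $P$ satisfies $P[i]=AK^{T_i}+1$ for
all $i\ge1$, with positive integers $T_i$, then the goal
\[
\race_q\bigl(\rd(P,M),\,\rd(P,M_0)\bigr)
\]
has the answer stream $\varphi(T_1)\,\overline{\varphi(T_1)}\,\varphi(T_2)\,\overline{\varphi(T_2)}\dots$
With its two top-level disjuncts swapped, it has the answer stream $(01)^\omega$.
\end{lemma}

\begin{proof}
Take $Q,K$ from Lemma~\ref{lem:machine} and $B,M$ from Lemma~\ref{lem:storage}, and put $A=BQ$. Let
$M_0$ be the clock with positions $Bj+1$ for $j\ge1$, so that $\#M_0(Bj+1)=j-1$. Write
$\tau_i=\rd(P,M_0)[i]$; then $\tau_{i+1}\ge\tau_i+2$. Applying~\eqref{eq:store} to $j=QK^{T_i}$ gives
$\rd(P,M)[i]=\tau_i+1-\varphi(T_i)$.

So the $i$-th answer $1$ has position $2\tau_i+6-2\varphi(T_i)$, and the $i$-th answer $0$ has position
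$2\tau_i+5$. The earlier of the two has the value $\varphi(T_i)$. After the swap, the $0$ has position
$2\tau_i+4$ and the $1$ has position $2\tau_i+7-2\varphi(T_i)$, so the $0$ is earlier. In both cases the
next pair starts at position $2\tau_i+8$ or later.\qed
\end{proof}

\section{Characterization of Winner Sequences}
\label{sec:main}

We can now match the upper bound of Section~\ref{sec:trees} with the constructions above. Suppose an
answer stream consists of zeros and ones, infinitely many of each. Its \emph{winner sequence}
$b_1b_2\dots$ has $b_n=1$ if the $n$-th one precedes the $n$-th zero, and $b_n=0$ otherwise. In
particular, $b_1$ is the first answer.

\begin{theorem}[Power of answer order]
\label{thm:main}
For a sequence $b\in\{0,1\}^\omega$ the following are equivalent.
\begin{enumerate}
\item For some integer $c\ge1$, a Turing machine computes $b_n$ from $n$ within $\tow(cn)$ steps for
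all $n\ge1$.
\item The word $b_1\overline{b_1}\,b_2\overline{b_2}\dots$ is the answer stream of a one-bit specification.
\item The sequence $b$ is the winner sequence of a function-free specification.
\end{enumerate}
\end{theorem}

The implication from 2 to 3 is trivial. For the implication from 3 to 1, Lemma~\ref{lem:horizon} shows
that $b_n$ can be found by simulating $\tow(2nH)$ steps, where $H$ does not depend on $n$. The
polynomial cost of the simulation is absorbed into $c$. We prove the implication from 1 to 2 in a
generalized form, which also lets the stream start at any index.

\begin{lemma}[Generalized realization]
\label{lem:shift}
Fix a sequence $b$ satisfying condition 1. From $n\ge1$ one can compute, in time elementary in $n$, a
one-bit specification with the answer stream $b_n\overline{b_n}\,b_{n+1}\overline{b_{n+1}}\dots$
\end{lemma}

\begin{proof}
Let $\log^*T$ be the largest $h$ with $\tow(h)\le T$. Put $m=\lfloor(\log^*T-2)/c\rfloor$, and define
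$\varphi(T)=b_m$ if $m\ge1$ and $\varphi(T)=0$ otherwise. This function is fast. Indeed, repeated
halving computes $\lfloor\log_2T\rfloor$, and then $\log^*T$ and $m$, in $O(T)$ counter machine steps.
The standard encoding of a tape by two numbers~\cite{Minsky} simulates the Turing machine for $b_m$ in
$2^{O(\tow(cm))}$ steps, which is $O(\tow(cm+2))$ and hence $O(T)$. Take $A=13\cdot2^a$ and $K=2^k$
from Lemma~\ref{lem:readout}.

Say that $t$ has \emph{level} $h\ge2$ if $\tow(h)\le t\le\tow(h+1)/4$. In that case every $t'$ with
$2^t\le t'\le2^{2t+4}$ has level $h+1$, because $t\ge4$ and
\[
\tow(h+1)\le t',\qquad 4t'\le2^{2t+6}\le2^{4t}\le\tow(h+2).
\]
Since $i\le X[i]$ for every signal $X$, an application of $\pow$ raises the level of each position by
exactly one, even if up to $4$ is added afterwards.

Define the relation $R=\wait(\emit(\pow^c(R)))$. Then $R[1]=4$, which has level $2$, and
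$R[i+1]=\pow^c(R)[i]+4$. So $R[i]$ has level $2+c(i-1)$, and for $U=\pow^{cn}(R)$ the position $U[i]$
has level $2+c(n+i-1)$. Put $T_i=U[i]+i+1$. As $U[i]\le T_i\le3U[i]$, we get
\[
\log^*T_i=2+c(n+i-1),\qquad\text{and so}\qquad\varphi(T_i)=b_{n+i-1}.
\]
Finally, let
\[
V=\wait(\pad^{k-1}(\dbl^{\log_2k}(U))),\qquad P=\wait(\dbl^a(\pow(V))).
\]
Then $V[i]+i=kU[i]+(k-1)(i+1)+1+i=kT_i$, so $P[i]=AK^{T_i}+1$. Lemma~\ref{lem:readout} gives the
required specification. Only the $cn$ applications of $\pow$ in $U$ depend on $n$.\qed
\end{proof}

\section{Applications}

In this section we derive the complexity of two decision problems and compare interleaving search
with two other search strategies.

\subsection{The First Answer}

The \emph{first answer problem} asks whether the answer stream of a given specification is nonempty
and starts with a given constant. The class \textsc{Tower} consists of the problems decidable in time
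$\tow(p(n))$ for some elementary function $p$, and hardness is taken under elementary many-one
reductions. Its complete problems have no elementary algorithms~\cite{Schmitz}.

\begin{theorem}
\label{thm:first}
The first answer problem for function-free specifications is \textsc{Tower}-complete. It is hard
already for one-bit specifications whose set of values is known to be $\{0,1\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:horizon} it suffices to simulate $\tow(2N^{N+1})$ steps of a specification of size
$N$, so the problem is in \textsc{Tower}.

For hardness, fix a Turing machine which decides a language in time $\tow(p(|x|))$, and regard inputs
$x$ as natural numbers. For $n=2^x(2m+1)$ let $b_n=1$ iff the machine accepts $x$ within $\tow(m)$
steps. This sequence satisfies condition 1 of Theorem~\ref{thm:main}. Given $x$, apply
Lemma~\ref{lem:shift} to $n=2^x(2p(|x|)+1)$. This takes elementary time, and the first answer of the
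resulting specification is $1$ iff $x$ is accepted.\qed
\end{proof}

\subsection{Order-Preserving Transformations}

Reordering disjuncts always preserves the set of answers~\cite{RVB}. A program transformer may also
want to know whether a particular reordering preserves the stream.

\begin{theorem}
\label{thm:equal}
Equality of answer streams of function-free specifications is $\Pi^0_1$-complete. Already for linear
one-bit specifications, it is $\Pi^0_1$-hard to decide whether the stream is $(01)^\omega$, and also
whether swapping the two top-level disjuncts preserves the stream.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:horizon} one can decide whether a stream has an $n$-th entry and compute that entry.
Hence equality is in $\Pi^0_1$.

Non-halting of a counter machine $Z$ started with empty counters is $\Pi^0_1$-complete~\cite{Minsky}.
Let $\varphi(T)=1$ iff $Z$ halts within $T$ steps. This function is fast with $\gamma=3$: decrement a
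separate input counter before each step of $Z$. Take $A$ and $K=2^k$ from Lemma~\ref{lem:readout}, and
define the relation
\[
R=\wait^{A(K-1)-3}(\emit(\dbl^k(R))).
\]
Then $R[1]=A(K-1)$ and $R[i+1]=A(K-1)+K\,R[i]$, so $R[i]=A(K^i-1)$. Apply Lemma~\ref{lem:readout} to
$P=\wait^{A+1}(R)$, with $T_i=i$. The specification is linear, and its swapped version has the stream
$(01)^\omega$. Its own stream is $(01)^\omega$ iff $Z$ does not halt.\qed
\end{proof}

\subsection{SLD Search}

The SLD semantics of~\cite{RVB} does not swap the operands of a disjunction. In Fig.~\ref{fig:traces}
this replaces $\parallel$ by concatenation, with $uv=u$ for infinite $u$. The following routine bound
shows that the hardness in Theorem~\ref{thm:first} is due to interleaving.

\begin{proposition}
Under SLD search, the first answer problem for function-free specifications of size $N$ and width
$w\ge1$ is decidable in time $N^{O(w)}$. For one-bit specifications this is polynomial.
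\end{proposition}

\begin{proof}
The \emph{summary} of a run of a subgoal lists the distinct patterns which its answers induce on the
free variables, in order of first occurrence, and has a flag telling whether the trace is finite. It
depends only on the subgoal and the pattern of the initial environment, so there are at most $H$
summaries to find. Summaries compose. For a conjunction, the reason is that a repeated pattern of the
left conjunct is reached only if the right conjunct terminated on its first copy, and then it
contributes nothing new. The other cases are immediate.

Let $S_m$ be the family of summaries obtained when calls nested deeper than $m$ are replaced by
$\Omega$. Then $S_{m+1}$ is a fixed function of $S_m$, computable in time polynomial in $H$. A
truncated trace is either the true trace, or a prefix of it of length at least $m$ followed by
$\circ^\omega$, and these prefixes grow with $m$. Hence $S_m$ converges to the true summaries, and an
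entry changes only by extending its list or raising its flag. The iteration is stationary after at
most $H(H+1)$ rounds.\qed
\end{proof}

\subsection{Interleaving at Calls}

The semantics of Fig.~\ref{fig:traces} switches branches after every step. Several widely used
implementations switch only at relation calls~\cite{TRS,HFBM,PH}, and so produce different orders.

\begin{theorem}
\label{thm:calls}
Theorems~\ref{thm:main}, \ref{thm:first} and~\ref{thm:equal}, the last without the word ``linear'',
also hold for the scheduler which interleaves only at calls, as defined in Appendix~\ref{app:calls}.
\end{theorem}

The lower bounds use the scheduler only through Lemmas~\ref{lem:arith} and~\ref{lem:pow} and the
uniqueness of solutions. In Appendix~\ref{app:calls} we redefine the constructs so that the same
formulas hold, and adapt the upper bound.

\section{Related Work}

Interleaving search is due to Kiselyov et al.~\cite{KSFS}, and its completeness is studied
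in~\cite{HFBM,RVB}. Rozplokhas and Boulytchev~\cite{Sched} analyze the cost of scheduling for
terminating goals. Pfingsten and Hemann~\cite{PH} give a small-step semantics and a tool for
explaining the answer order of concrete programs. The geometric decay of the time given to successive
branches, which underlies $\pow$, is well known and has motivated fairer strategies~\cite{LMF}. We know
of no earlier characterization, hardness result or undecidability result for the answer order of
function-free programs under interleaving search.

The closest work is that of Grabmayer, Endrullis, Hendriks, Klop and Moss~\cite{Zip}. They show that
productive stream definitions by prefixing and binary interleaving give exactly the $2$-automatic
sequences, with decidable equality. They also show that equality becomes $\Pi^0_1$-complete in a format
extended with projections onto arithmetic progressions. The plan of defining a table of bits by a
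decreasing Collatz-like recursion comes from their proof, and the underlying encodings go back to
Minsky~\cite{Minsky} and Conway~\cite{Conway}. Endrullis and Hendriks~\cite{PD0L} embed every
computable word in a word generated by periodically iterated morphisms. Both formalisms have a
primitive which treats a letter according to its position. \mk{} has none: a branch cannot observe when
it is run, and no step can be skipped. Lemma~\ref{lem:storage} overcomes this by keeping the data in
the positions themselves. That a deterministic scheduler can turn timing into data is familiar from
work on information flow in concurrent programs~\cite{SV}.

The complexity of the declarative semantics of \textsc{Datalog} is surveyed in~\cite{DEGV}. The
undecidability of \textsc{Datalog} equivalence~\cite{Shmueli} is a different phenomenon from
Theorem~\ref{thm:equal}, since it quantifies over all input databases. Our programs have no input, and
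equality of their answer sets is decidable. The summaries used for SLD search are a finite abstraction
of sequence-based semantics for \textsc{Prolog}, such as~\cite{DM}.

\section{Conclusion and Future Work}

We have shown that, for function-free programs under interleaving search, the winner sequences are
exactly the sequences computable in time $\tow(O(n))$, the first answer problem is
\textsc{Tower}-complete, and equality of answer streams is $\Pi^0_1$-complete. The proofs have not been
mechanized.

Theorem~\ref{thm:main} determines which words made of the blocks $01$ and $10$ are answer streams. It
does not classify arbitrary words, for which one would have to control long runs of equal answers. Our
lower bounds also rely on non-terminating searches, and we leave open the exact complexity of the first
answer problem for terminating specifications and for linear ones.

\appendix

\section{Details of Proofs}

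\subsection{Proof of Lemma~\ref{lem:pow}}
\label{app:pow}

Define
\begin{align*}
W&=\race_z\bigl(\wait^2(\dbl^3(P)),\;C_4\vee\dbl^2(P)\bigr),\\
G&=(z\equiv1)\vee\wait^5(z\equiv0\wedge\Omega),\\
\pow(P)&=\wait^9\bigl(\fresh{z}(W\wedge G)\bigr).
\end{align*}
Write $\mathbf0$ and $\mathbf1$ for answers with $z=0$ and $z=1$. By Lemma~\ref{lem:arith}, the trace of
$W$ has $\mathbf0$ at positions $16n+5$ for $n\ge1$ and at $16P[i]+7$, and has $\mathbf1$ at
$16P[i]+8$. After its first five letters it splits into blocks of length $16$, numbered from $0$. The
blocks with numbers $P[i]$ are \emph{special}, and the others are \emph{ordinary}:
\[
\text{ordinary: }\ \circ^{15}\,\mathbf0,\qquad\qquad
\text{special: }\ (\circ\,\mathbf0)\,(\mathbf1\,\circ^8)\,(\circ^4\,\mathbf0).
\]
The trace of $G$ is $\circ^\omega$ when $z=0$, and $\circ\bullet\circ^7$ when $z=1$. Therefore
\begin{align*}
(\circ^{r-1}\,\mathbf0\,u)\gg G&=\circ^r\,\bigl(\circ^\omega\parallel(u\gg G)\bigr),\\
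(\mathbf1\,\circ^8u)\gg G&=\circ\,\bigl((\circ\bullet\circ^7)\parallel\circ^8\,(u\gg G)\bigr)
=\circ^3\bullet\circ^{14}\,(u\gg G).
\end{align*}
The first kind of prefix moves position $t$ of $u\gg G$ to $r+2t$. The second moves it to $18+t$ and
contributes an answer at position $4$.

So an ordinary block moves a later position $t$ to $16+2t$, which multiplies $t+16$ by $2$. A special
block moves it to $2+2(18+5+2t)=48+4t$, which multiplies $t+16$ by $4$. The answer contributed by a
special block itself has $t=2+2\cdot4=10$, that is, $t+16=26$.

The $i$-th special block is preceded by $P[i]$ blocks, of which $i-1$ are special. Its answer thus
ends up at $26\cdot2^{P[i]+i-1}-16$. The five initial letters, the conjunction, the $\mathbf{fresh}$
and the nine waits add $16$, which gives $13\cdot2^{P[i]+i}$.\qed

\subsection{Proof of Lemma~\ref{lem:machine}}
\label{app:machine}

Let the machine start in the state $\mathit{start}$ and halt in $\mathit{halt}_b$ with output $b$. Name
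its counters by distinct primes $\pi\ge5$, the input counter being $5$. Let $L$ be a power of $3$ and
$K\ge2$ a power of $2$, both chosen below. Add a new state $\mathit{load}$, and consider the following
rules on pairs of a state and a positive integer:
\[
\begin{array}{rcll}
(\mathit{load},Kx)&\to&(\mathit{load},5L^{\gamma+2}x)\quad&\\
(\mathit{load},Lx)&\to&(\mathit{start},x)&\text{for odd $x$}\\
(p,Lx)&\to&(p',\pi x)&\text{if $p$ increments $\pi$ and goes to $p'$}\\
(p,L\pi x)&\to&(p',x)&\text{if $p$ decrements nonzero $\pi$ and goes to $p'$}\\
(p,Lx)&\to&(p'',x)&\text{for $\pi\nmid x$, if $p$ goes to $p''$ when $\pi$ is zero.}
\end{array}
\]
The last line stands for $\pi-1$ rules, one for each nonzero residue of $x$ modulo $\pi$. Extend the
states with a parity bit which every rule flips; this doubles the list. For $b=0,1$ add the rule
\[
((\mathit{halt}_b,1-b),\,Lx)\to((\mathit{halt}_b,b),\,x).
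\]
The left-hand sides are pairwise disjoint; for $\mathit{load}$, one has even numbers and the other odd
ones. The number $s$ of rules does not depend on $K$ or $L$.

Start from $((\mathit{load},0),K^T)$. The first rule applies $T$ times and produces the odd number
$5^TL^{(\gamma+2)T}$. Every further step consumes one factor $L$. There is one step to $\mathit{start}$,
at most $\gamma T$ steps of the machine, and at most one final step. As
$\gamma T+2\le(\gamma+2)T$, the factors do not run out. The run stops in the state
$(\mathit{halt}_b,b)$ with $b=\varphi(T)$, so its length has parity $\varphi(T)$.

In each rule $x$ ranges over an arithmetic progression of positive integers. Its numerical part
therefore has the form $un+v\to u'n+v'$ for $n\ge0$, with positive coefficients and a common ratio
$u/u'=v/v'$. This ratio is one of $K/(5L^{\gamma+2})$, $L$, $L/\pi$ and $L\pi$. Choose first $L$, and
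then $K=2^k$ with $k$ a power of two, so that all ratios are at least $10s$.

Finally, give the extended states distinct codes $\kappa\in\{0,\dots,Q-1\}$, where $Q$ is a power of two
and $(\mathit{load},0)$ has code $0$. Encode a state with code $\kappa$ and a number $x$ by $Qx+\kappa$.
A rule becomes
\[
Qu\,n+(Qv+\kappa)\;\mapsto\;Qu'n+(Qv'+\kappa').
\]
Since $Qv'+\kappa'\le2Qv'$, these rules form a contraction, and $\beta(QK^T)=\varphi(T)$.\qed

\section{Interleaving at Calls}
\label{app:calls}

Here we define the second scheduler and prove Theorem~\ref{thm:calls}. Change Fig.~\ref{fig:traces} as
follows. A failed unification has the empty trace. Disjunction, conjunction and $\mathbf{fresh}$ lose
their leading $\circ$, while a call keeps it. The equations for a leading answer become
\[
(e\,u)\parallel v=e\,(u\parallel v),\qquad (e\,u)\gg g=\tr(g,e)\parallel(u\gg g),
\]
and those for $\varepsilon$ and for a leading $\circ$ stay the same. These are the stream operations
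of~\cite{TRS}, with $\circ$ standing for a suspension. The \emph{time} of an answer is the number of
letters $\circ$ before it, and times now play the role of positions.

\paragraph{Lower bounds.}
A signal is now also required to have distinct positive answer times. For a signal $P$, let $\wait(P)$
be a call of a new relation with body $P$. Items 1 and 2 of Lemma~\ref{lem:arith} then hold as stated.
Let $\tick=\top\vee E$, where $E$ is the relation with body $0\equiv1$. Then $\tr(\tick,e)=e\,\circ$, so
a conjunction with $\tick$ on the right inserts one $\circ$ after each answer. This delays the $i$-th
answer by $i-1$. A conjunction with a unification takes no time. Hence items 3--6 hold for
\begin{align*}
\emit(P)&=\wait^2(\top\vee P),\\
\pad(P)&=\wait^2(P\wedge\tick),\\
\race_z(P,X)&=(z\equiv1\wedge\wait^2(P))\vee(z\equiv0\wedge\wait^2(X)),\\
\rd(P,X)&=\wait^3\bigl(\fresh{z}((\race_z(P,X)\wedge\tick)\wedge z\equiv1)\bigr).
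\end{align*}
Solutions of recursive definitions are still unique, by induction on the number of letters $\circ$ in a
prefix. For Lemma~\ref{lem:pow}, put
\begin{align*}
W&=\race_z\bigl(\wait^5(\dbl^3(P\wedge\tick)),\,C_8\bigr),\\
\pow(P)&=\wait^{12}\bigl(\fresh{z}(W\wedge(z\equiv1\vee(z\equiv0\wedge\Omega)))\bigr).
\end{align*}
After its first five letters, $W$ has $\mathbf0$ at times $16n$ for $n\ge1$, and its $i$-th $\mathbf1$ at
time $16m+9$, where $m=P[i]+i-1$. An answer $\mathbf1$ passes the right conjunct without delaying
anything. Sixteen letters $\circ$ followed by $\mathbf0$ move a later time $t$ to $16+(2t+1)$, which
doubles $t+17$. So
\[
\pow(P)[i]=(9+17)\,2^m-17+5+12=13\cdot2^{P[i]+i}.
\]
All the formulas are as before, and the specifications are still one-bit, so the lower bounds carry
over. Linearity is lost in the conjunctions with $\tick$.

\paragraph{Upper bounds.}
The bijection of Lemma~\ref{lem:trees} is obtained as before, with induction on the time and then on the
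goal in place of induction on the position. The operation $\parallel$ moves time $t$ to a time between
$t$ and $2t+1$. If the $r$-th answer of a left conjunct has time $t$, and the right conjunct answers on it
at time $t'$, the combined time lies between $t+t'$ and $2^r(t+t'+1)$.

By the lower estimates, an answer of time at most $t$ has at most $t$ calls in its proof tree, and hence
at most $N(t+1)$ nodes. A tree is determined by its choices of disjuncts, so any run of a subgoal has at
most $2^{N(t+1)}$ answers up to time $t$. If $t,t'\le y$ and $y\ge\max(4,N+1)$, then
$r\le2^{y^2}\le2^{2^y}$, and the combined time is at most the fourfold exponential of $y$. Thus a tree of
height $h$ gives an answer of time at most $\tow(4h+N+2)$, and Lemma~\ref{lem:horizon} holds with the
bound $\tow(4nH+N+2)$ on the time.

The trace up to time $t$ can be computed from the equations by a recursion of depth $O(N(t+1))$, with
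branching and word lengths $2^{O(N(t+1))}$. This is elementary in $N$ and $t$, which suffices for the upper
bounds in Theorems~\ref{thm:main}--\ref{thm:equal}.\qed

\end{document}
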